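\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[Sample selection in multinomial choice]
{Correcting sample selection in multinomial choice\\ with three suitably spaced instrument values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I study sample selection when the outcome is an unordered choice among $q$ categories. The latent outcome follows a random utility model whose shocks have any known distribution with a positive density, as in multinomial probit, nested logit or mixed logit. Each category has its own unknown loading on the selection unobservable. I show that three instrument values globally identify the latent distribution if $q\le5$, and for every $q$ if an observable cross-ratio of the selection thresholds is at most $\sin^2(\pi/q)$. If utilities are polynomials of degree $r$ in the selection unobservable, then $\lfloor rq/2\rfloor+1$ arbitrarily placed values suffice, and so do $2r+1$ suitably placed values. Under a moment condition, these results are sharp as guarantees over all shock distributions: the first count for every $q$, the second for $q\ge4$, and the constant $\sin^2(\pi/q)$ for even $q\ge8$. For linear loadings, I give a contraction that solves the identifying equations when the cross-ratio inequality is strict, and a two-step estimator for a regression version of the model.
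\end{abstract}

\maketitle

\section{Introduction}

Many outcomes that are subject to sample selection are choices. A health care provider is recorded only for those who seek care, an occupation only for those who work, and a vote only for those who answer the survey. The usual model for a choice is random utility, and the usual model for selection is that of \citet{heckman}. Putting them together gives
\begin{equation}\label{intro}
Y^*=\arg\max_{1\le k\le q}\{\mu_k+\rho_kV+\varepsilon_k\},\qquad S=1\{V\le\nu_Z\},
\end{equation}
where $Y^*$ is observed when $S=1$, $Z$ is an instrument, and the researcher specifies the distributions of the independent unobservables $\varepsilon$ and $V$. \citet{terza} uses a logit specification of this type with an endogenous treatment. There are $2(q-1)$ free parameters, and each instrument value supplies $q-1$ equations. Counting therefore suggests that a binary instrument is enough. The equations are nonlinear and link all the categories, however, so counting does not settle identification.

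For binary and ordered outcomes, the answer is known. \citet{vandeven} introduced the probit model with selection. \citet{hv} proved global identification with a binary instrument in a class of bivariate threshold models. \citet{cfl} and \citet{cfhw} treat ordered outcomes by solving a system of two equations for each event $\{Y^*\le y\}$. \citet{bmw} show that $r+1$ instrument values identify a conditional mean that is a polynomial of degree $r$ in the selection unobservable. With a continuous instrument, one can use analytic continuation, as in \citet{ab}.

For unordered outcomes, \citet{boussim} obtains identification from a binary instrument by applying the Ali--Mikhail--Haq copula to each category separately, with a baseline category as the residual.\footnote{That copula does not represent every joint probability, contrary to Lemma 1 of that paper. When both marginal probabilities equal $1/2$, it gives only the values in $[1/5,1/3]$. I do not use that lemma.} \citet{sun} and \citet{zhang} allow general outcomes and restrict the selection probability to be additive on the logit scale or the nonresponse probability to be multiplicative. These approaches do not cover (\ref{intro}) with a general pattern of substitution between categories. \citet{kim} studies the different problem in which selection itself is multinomial. I know of no published global identification result for (\ref{intro}) with a discrete instrument, general shocks and an arbitrary number of categories.

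In this paper, I determine how many instrument values guarantee identification whatever known shock distribution with a positive density is used. Two values do not give this guarantee once $q\ge4$. Three values give it if $q\le5$. They also give it for \emph{any} $q$ if the thresholds are suitably spaced. When $V$ has full support, the condition is
\begin{equation}\label{three}
\frac{\nu_3-\nu_2}{\nu_3-\nu_1}\le\sin^2\frac\pi q,\qquad \nu_1<\nu_2<\nu_3 .
\end{equation}
It can be checked from the three selection probabilities, and it places no restriction on $(\mu,\rho)$. For even $q\ge8$, it is also necessary for the guarantee.

The paper makes three contributions. First, it reduces identification to a geometric question about how the coordinates of a polynomial curve cross one another. Second, it answers that question when utilities are polynomials of degree $r$ in $V$. The guarantee requires exactly $\lfloor rq/2\rfloor+1$ instrument values if their placement is arbitrary, and exactly $2r+1$ if it can be chosen and $q\ge4$. The lower bounds assume that $V$ has $r$ moments, and they use latent class logit or probit models. They do not say that a particular shock distribution needs that many values. Third, for $r=1$, the paper gives a globally convergent way to solve the identifying equations when (\ref{three}) is strict, and an asymptotically normal two-step estimator under smoothness conditions.

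The proofs borrow several ideas. Comparing the total share of a set of categories is the method of \citet{bgh} for inverting demand. Counting crossings, with the regular polygon as the extreme case, is familiar from the slope problem solved by \citet{ungar}. I also use the classical unfolding of a reflected path, a fact about transpositions due to \citet{denes}, and a vector form of the Bernstein inequality for rational functions in \citet{be}. I prove the versions that I need.

Section \ref{sec2} gives the representation, and Section \ref{sec3} the identification results. Section \ref{sec4} covers computation and inference. Section \ref{sec5} applies the results to the design of an instrument, and Section \ref{sec6} concludes. All proofs are in the Appendix.

\section{Local random utility representation of a joint probability}\label{sec2}

Let $q\ge2$. Fix a distribution $H$ with a positive density on $\R^q$. For $\varepsilon\sim H$, define the choice probabilities
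\[
\sigma_k(u)=\PP(u_k+\varepsilon_k>u_l+\varepsilon_l\text{ for all }l\ne k),\qquad \sigma=(\sigma_1,\dots,\sigma_q).
\]
Only utility differences matter, so I normalize $u$ to lie in $\cU=\{u\in\R^q:\sum_ku_k=0\}$. No baseline category is needed.

The following lemma is a version of the inversion theorem for choice probabilities \citep{hm,nt,gs}.

\begin{lemma}\label{lem1}
Let $M$ be a finite nonzero measure on $\R$. Let $\lambda$ be a positive measurable function and $g$ a measurable function with values in $\R^q$. For every positive vector $p$ with $\sum_kp_k=M(\R)$, there is a unique $x\in\cU$ such that
\[
\int\sigma\big(\lambda(v)x+g(v)\big)\,dM(v)=p .
\]
It is the minimizer of a convex function.
\end{lemma}

Let $Y^*\in\{c_1,\dots,c_q\}$, and let $V$ have distribution $F$. Suppose that every category has positive probability given $V=v$. Lemma \ref{lem1}, with $M$ a point mass, gives a unique $u(v)\in\cU$ with $\PP(Y^*=c_k\mid V=v)=\sigma_k(u(v))$ for all $k$. Hence
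\begin{equation}\label{rep}
\PP(Y^*=c_k,\,V\le\nu)=\int_{-\infty}^{\nu}\sigma_k(u(v))\,dF(v).
\end{equation}
I call $u$ the \emph{sorting curve}. It is constant exactly when $Y^*$ and $V$ are independent. The representation holds for every $H$, and it restricts the data only once the curve is restricted. From that point on, $H$ and $F$ are part of the identifying assumption, as the copula is in \citet{cfl} and \citet{boussim}.

\section{Model and identification}\label{sec3}

The instrument takes values in $\{1,\dots,m\}$. The potential selection indicators are $S_z=1\{V_z\le\nu_z\}$, and $S=S_Z$. I observe $(S,Z)$, and I observe $Y=Y^*$ when $S=1$.

\begin{assumption}\label{ass1}\leavevmode
\begin{itemize}
\item Independence: $(Y^*,V_z)\perp Z$ for each $z$.
\item Scale: each $V_z$ has a known distribution $F$, concentrated on an open interval $(\nu_0,\nu_{m+1})$ on which its density $f$ is continuous and positive. The endpoints may be infinite.
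\item Relevance: every value of $Z$ has positive probability, and
$0<\PP(S=1\mid Z=1)<\dots<\PP(S=1\mid Z=m)<1$.
\end{itemize}
\end{assumption}

The thresholds $\nu_z=F^{-1}(\PP(S=1\mid Z=z))$ are then identified. For $r\ge1$, let $\cP_r$ be the space of $\cU$-valued polynomials of degree at most $r$.

\begin{assumption}[Sorting exclusion]\label{ass2}
For a known $H$ with a positive density, there is $u\in\cP_r$ such that $\PP(Y^*=c_k\mid V_z=v)=\sigma_k(u(v))$ for all $k$ and $z$.
\end{assumption}

Model (\ref{intro}) is the case $r=1$, with $u(v)=\mu+\rho v$. If $H$ and $F$ are normal, it is the multinomial probit model with selection. The covariance matrix that is held fixed is that of the utilities given $V$. For $q=2$, this is a reparametrization of the bivariate probit model.

Write $I_j=(\nu_{j-1},\nu_j)$. Let $p_j$ be the vector with entries
\[
p_{jk}=\PP(Y=c_k,S=1\mid Z=j)-\PP(Y=c_k,S=1\mid Z=j-1),
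\]
where the second term is zero for $j=1$. By (\ref{rep}), all the information on $u$ is in the system
\begin{equation}\label{sys}
p_j=\int_{I_j}\sigma(u(v))\,dF(v),\qquad j=1,\dots,m .
\end{equation}
The target is the latent distribution $p^*=\int\sigma(u(v))\,dF(v)$. It involves the interval $I_{m+1}$, on which no outcome is observed.

For intervals $I=(a,b)$ and $J=(a',b')$ with $b\le a'$, define the \emph{cross-ratio}
\[
\chi(I,J)=\frac{b-a}{a'-a}\cdot\frac{b'-a'}{b'-b}\in(0,1],
\]
where the first factor is one if $a=-\infty$. It equals one for adjacent intervals. It is small when one of the intervals is short relative to the gap between them.

\begin{theorem}[Global identification]\label{the1}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold, together with one of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $m>rq/2$;
\item among $I_1,\dots,I_m$, there are $r+1$ intervals whose pairwise cross-ratios are all at most $\sin^2(\pi/(rq))$.
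\end{enumerate}
Then (\ref{sys}) has exactly one solution in $\cP_r$. Hence $u$ and $p^*$ are point identified.
\end{theorem}

For $r=1$ and $m=3$, condition (a) is $q\le5$. Condition (b) holds if $\chi(I_1,I_3)\le\sin^2(\pi/q)$, which is (\ref{three}) when $\nu_0=-\infty$. For general $r$, condition (b) can be met with $m=2r+1$, whatever $q$ is. It is enough to make $I_3,I_5,\dots,I_{2r+1}$ short relative to the intervals that separate them.

The theorem also applies to a categorical outcome with an endogenous binary treatment. Each treatment arm is a selection problem, with $V$ replaced by $-V$ in the untreated arm.

To state the converse, fix any distribution $H_0$ with a positive density on $\R^q$. I say that \emph{identification can fail} at given thresholds if, for some finite mixture $H$ of translates of $H_0$, two curves in $\cP_r$ give the same $p_1,\dots,p_m$ and different latent distributions. With independent Gumbel shocks under $H_0$, such a mixture is a latent class logit model. The same known $H$ is used for both curves.

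\begin{theorem}[Sharpness]\label{the2}
Let $F$ be as in Assumption \ref{ass1}, with $\int|v|^r\,dF(v)<\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $m\le rq/2$, identification can fail at some thresholds.
\item If $q\ge4$ and $m\le2r$, identification can fail at all thresholds.
\item Let $r=1$, $m=3$, $q\ge6$ and $h=\max\{4,\lceil q/2\rceil\}$. Identification can fail whenever
\[
\chi(I_1,I_3)>\frac{\sin^2(\pi/q)}{\sin^2(h\pi/q)} .
\]
\end{enumerate}
In particular, for $r=1$, $m=3$ and even $q\ge8$, the latent distribution is identified for every $H$ and every $u$ if and only if $\chi(I_1,I_3)\le\sin^2(\pi/q)$.
\end{theorem}

Counting parameters suggests $r+1$ instrument values. This is correct for a binary outcome. With four or more categories, the guarantee needs at least $r$ more values, however they are placed.

Both theorems rest on a criterion that does not involve $H$. For $\ell\in\cP_r$ and an open interval $I$, define the \emph{crossing graph} of $\ell$ on $I$. Its vertices are $1,\dots,q$, and it joins $k$ to $l$ if $\ell_k-\ell_l$ takes both signs on $I$.

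\begin{lemma}[Crossing criterion]\label{lem2}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $u\ne\tilde u$ in $\cP_r$ give the same $p_j$, then the crossing graph of $\tilde u-u$ on $I_j$ is connected.
\item Let $\int|v|^r\,dF(v)<\infty$. If some $\ell\in\cP_r$ has a connected crossing graph on each of $I_1,\dots,I_m$, then identification can fail.
\end{enumerate}
\end{lemma}

The reason for (i) is that, in a disconnected graph, one group of categories gains utility relative to all the others throughout $I_j$. Its share must then rise. The next lemma shows that a connected graph forces the difference between the two curves to change direction by a definite angle. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}[Turning]\label{lem3}
Suppose that $\ell\in\cP_r$ has no zero in $I$ and has a connected crossing graph on $I$. Then the curve $\ell/\|\ell\|$ has length at least $\pi/q$ over some compact subinterval of $I$.
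\end{lemma}

A polynomial of degree $r$ can turn quickly near at most $r$ places. It therefore cannot turn by $\pi/q$ in each of $r+1$ well separated intervals. This gives Theorem \ref{the1}(b). The projections of a rotating regular $q$-gon attain the bound $\pi/q$, and they give Theorem \ref{the2}.

\section{Multinomial regression model with sample selection}\label{sec4}

In this section, $r=1$.

\subsection{Estimation procedure}

I first solve the identifying equations without covariates. Take two of the intervals $I_1,\dots,I_m$, say $I$ to the left of $J$, with $\chi(I,J)<1$. Set
\[
\kappa=\tan\Big(\tfrac12\arcsin\sqrt{\chi(I,J)}\Big).
\]
The Appendix constructs linearly independent affine functions $\lambda_1,\lambda_2$ such that
\begin{equation}\label{basis}
|\lambda_2|<\kappa\lambda_1\ \text{ on }I,\qquad |\lambda_1|<\kappa\lambda_2\ \text{ on }J .
\end{equation}
Write $u(v)=\lambda_1(v)x+\lambda_2(v)y$ with $x,y\in\cU$. Let $p_I$ and $p_J$ be any positive vectors whose entries sum to $F(I)$ and $F(J)$.

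\begin{algorithm}\label{alg1}
Start from any $y\in\cU$ and repeat the following steps.
\begin{itemize}
\item Step 1: holding $y$ fixed, solve $\int_I\sigma(\lambda_1x+\lambda_2y)\,dF=p_I$ for $x$.
\item Step 2: holding $x$ fixed, solve $\int_J\sigma(\lambda_1x+\lambda_2y)\,dF=p_J$ for $y$.
\end{itemize}
\end{algorithm}

By Lemma \ref{lem1}, each step is a convex problem with a unique solution.

\begin{theorem}[Contraction]\label{the3}
Let $F$ be as in Assumption \ref{ass1}, let $H$ have a positive density, and let $\chi(I,J)<\sin^2(\pi/q)$. One round of Algorithm \ref{alg1} is a contraction in $y$, with modulus at most
\[
\kappa^2\cot^2\frac{\pi}{2q}<1 .
\]
Hence exactly one $u\in\cP_1$ matches $(p_I,p_J)$, and the algorithm converges to it from every starting point.
\end{theorem}

The bound depends on neither $H$ nor the outcome probabilities. With three instrument values and $\chi(I_1,I_3)<\sin^2(\pi/q)$, the model thus fits any positive $(p_1,p_3)$ exactly. Its remaining testable content consists of the $q-1$ equations for $p_2$.

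I now add covariates $X$, which include a constant. Let $m=3$, let $F$ be standard normal or logistic, and let $W=(X^\top,1\{Z=2\},1\{Z=3\})^\top$. The regression model is
\begin{equation}\label{reg}
\PP(S=1\mid W)=F(W^\top\delta),\qquad u(X,v)=BX+v\,\Gamma X .
\end{equation}
Here $\delta=(\delta_X^\top,\delta_2,\delta_3)^\top$, and the columns of $B$ and $\Gamma$ lie in $\cU$. Let $\theta$ collect the free entries of $(B,\Gamma)$. The cross-ratio equals $(\delta_3-\delta_2)/\delta_3$ at every value of $X$, so one inequality covers the whole population. Among the selected, category $k$ has probability
\[
P_k(W;\theta,\delta)=\frac1{F(W^\top\delta)}\int_{-\infty}^{W^\top\delta}\sigma_k(BX+v\,\Gamma X)\,dF(v).
\]
The log-likelihood contribution, which includes all $q$ categories, is
\[
L_i(\theta,\delta)=S_i\sum_{k=1}^q1\{Y_i=c_k\}\log P_k(W_i;\theta,\delta).
\]

\begin{algorithm}\label{alg2}\leavevmode
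\begin{itemize}
\item Step 1: obtain $\hat\delta$ from a probit or logit regression of $S$ on $W$.
\item Step 2: let $\hat\theta$ maximize $\sum_{i=1}^nL_i(\theta,\hat\delta)$ over a compact set $\Theta$.
\end{itemize}
\end{algorithm}

The second objective need not be concave. With discrete covariates, Algorithm \ref{alg1} can be run cell by cell to obtain starting values.

\subsection{Inference}

Asymptotic results for such estimators usually assume identification and a nonsingular information matrix. Here both follow from the spacing of the instrument. Let $\cI_1$ be the information matrix of the first step. At the true parameters, define $\cI_2=\E[\nabla_\theta L_i\nabla_\theta L_i^\top]$ and $K=\E[\nabla_\theta L_i\nabla_\delta L_i^\top]$.

\begin{theorem}[Asymptotic normality]\label{the4}
Suppose that:
\begin{enumerate}[label=(\roman*)]
\item the data are i.i.d., and Assumptions \ref{ass1} and \ref{ass2} hold given $X$, with specification (\ref{reg});
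\item $X$ is bounded, $\E[XX^\top]$ is nonsingular, and $\theta_0$ is interior to $\Theta$;
\item $\sigma$ has bounded continuous first and second derivatives, and $\partial\sigma_k/\partial u_l<0$ for $k\ne l$;
\item $q\le5$, or the true $\delta$ satisfies $(\delta_3-\delta_2)/\delta_3\le\sin^2(\pi/q)$.
\end{enumerate}
Then $\cI_2$ is positive definite, and
\[
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\ \cI_2^{-1}+\cI_2^{-1}K\cI_1^{-1}K^\top\cI_2^{-1}\big).
\]
\end{theorem}

Condition (iii) holds for logit, for probit with a nonsingular covariance matrix, and for mixtures of their translates.

\section{Application: designing an instrument}\label{sec5}

Consider a survey that randomizes three levels of effort to obtain a response, and let $r=1$. With at most five categories, any three distinct response rates in $(0,1)$ identify the latent distribution. Table \ref{tab} evaluates Theorems \ref{the1} and \ref{the2} for larger $q$.

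\begin{table}[h]
\centering
\caption{Critical values of $\chi(I_1,I_3)$, rounded}\label{tab}
\begin{tabular}{lccccccc}
\toprule
Number of categories & 6 & 7 & 8 & 9 & 10 & 12 & 20\\
\midrule
Identified up to & 0.250 & 0.188 & 0.146 & 0.117 & 0.095 & 0.067 & 0.024\\
Can fail above & 0.333 & 0.198 & 0.146 & 0.121 & 0.095 & 0.067 & 0.024\\
\bottomrule
\end{tabular}
\end{table}

Let $F$ be normal. Response rates of $20$, $50$ and $80$ percent give $\chi=1/2$, so identification can fail for every $q\ge6$. Rates of $20$, $75$ and $80$ percent cover the same range and give $\chi\approx0.099$. They guarantee identification for up to nine categories. If utilities are instead linear in the rank of the selection unobservable, then $F$ is uniform. The second design then gives $\chi=1/45$, which is enough for twenty categories. A short third interval contains few respondents, so this guarantee has to be weighed against the variance in Theorem \ref{the4}.

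\section{Conclusion}\label{sec6}

Heckman's correction extends to unordered choices with any known shock distribution that has a positive density. With linear sorting, three suitably spaced instrument values give global identification for any number of categories. With polynomial sorting, I have found the number of values that this guarantee needs under arbitrary placement and, for $q\ge4$, under the best placement.

Two questions are not settled here. For $q=6$ and for odd $q\ge7$, I only bracket the critical cross-ratio. Also, the counterexamples use mixtures, so they do not decide whether two values suffice for normal $H$ and $F$ when $q\ge4$.

\begin{thebibliography}{99}

\bibitem[Arellano and Bonhomme(2017)]{ab}
M. Arellano and S. Bonhomme. Quantile selection models with an application to understanding changes in wage inequality. \emph{Econometrica}, 85:1--28, 2017.

\bibitem[Berry et~al.(2013)]{bgh}
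S. Berry, A. Gandhi, and P. Haile. Connected substitutes and invertibility of demand. \emph{Econometrica}, 81:2087--2111, 2013.

\bibitem[Borwein and Erd\'elyi(1996)]{be}
P. Borwein and T. Erd\'elyi. Sharp extensions of Bernstein's inequality to rational spaces. \emph{Mathematika}, 43:413--423, 1996.

\bibitem[Boussim(2025)]{boussim}
O. Boussim. Correcting sample selection bias with categorical outcomes. arXiv:2510.05551, 2025.

\bibitem[Brinch et~al.(2017)]{bmw}
C. Brinch, M. Mogstad, and M. Wiswall. Beyond LATE with a discrete instrument. \emph{Journal of Political Economy}, 125:985--1039, 2017.

\bibitem[Chernozhukov et~al.(2023)]{cfl}
V. Chernozhukov, I. Fern\'andez-Val, and S. Luo. Distribution regression with sample selection, with an application to wage decompositions in the UK. arXiv:1811.11603, 2023.

\bibitem[Chernozhukov et~al.(2024)]{cfhw}
V. Chernozhukov, I. Fern\'andez-Val, S. Han, and K. W\"uthrich. Estimating causal effects of discrete and continuous treatments with binary instruments. arXiv:2403.05850, 2024.

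\bibitem[D\'enes(1959)]{denes}
J. D\'enes. The representation of a permutation as the product of a minimal number of transpositions, and its connection with the theory of graphs. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 4:63--71, 1959.

\bibitem[Galichon and Salani\'e(2022)]{gs}
A. Galichon and B. Salani\'e. Cupid's invisible hand: social surplus and identification in matching models. \emph{Review of Economic Studies}, 89:2600--2629, 2022.

\bibitem[Han and Vytlacil(2017)]{hv}
S. Han and E. Vytlacil. Identification in a generalization of bivariate probit models with dummy endogenous regressors. \emph{Journal of Econometrics}, 199:63--73, 2017.

\bibitem[Heckman(1979)]{heckman}
J. Heckman. Sample selection bias as a specification error. \emph{Econometrica}, 47:153--161, 1979.

\bibitem[Hotz and Miller(1993)]{hm}
V. J. Hotz and R. Miller. Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies}, 60:497--529, 1993.

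\bibitem[Kim(2026)]{kim}
D. Kim. Identification and estimation of semiparametric multilayered sample selection models. arXiv:2605.25519, 2026.

\bibitem[Newey and McFadden(1994)]{nm}
W. Newey and D. McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume 4, pages 2111--2245, 1994.

\bibitem[Norets and Takahashi(2013)]{nt}
A. Norets and S. Takahashi. On the surjectivity of the mapping between utilities and choice probabilities. \emph{Quantitative Economics}, 4:149--155, 2013.

\bibitem[Sun et~al.(2018)]{sun}
B. Sun, L. Liu, W. Miao, K. Wirth, J. Robins, and E. Tchetgen Tchetgen. Semiparametric estimation with data missing not at random using an instrumental variable. \emph{Statistica Sinica}, 28:1965--1983, 2018.

\bibitem[Terza(2002)]{terza}
J. Terza. Alcohol abuse and employment: a second look. \emph{Journal of Applied Econometrics}, 17:393--404, 2002.

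\bibitem[Ungar(1982)]{ungar}
P. Ungar. $2N$ noncollinear points determine at least $2N$ directions. \emph{Journal of Combinatorial Theory, Series A}, 33:343--347, 1982.

\bibitem[Van de Ven and Van Praag(1981)]{vandeven}
W. Van de Ven and B. Van Praag. The demand for deductibles in private health insurance: a probit model with sample selection. \emph{Journal of Econometrics}, 17:229--252, 1981.

\bibitem[Zhang et~al.(2025)]{zhang}
Y. Zhang, C. Park, J. Liu, Y. Lee, M. Yu, J. Robins, and E. Tchetgen Tchetgen. A multiplicative instrumental variable model for data missing not-at-random. arXiv:2509.22499, 2025.

\end{thebibliography}

\appendix

\section{Proofs of the results in the main text}

I use the following property of $\sigma$. For $u,\ell\in\R^q$ and a nonempty proper subset $A$ of the categories,
\begin{equation}\label{mono}
\min_{k\in A}\ell_k>\max_{l\notin A}\ell_l\quad\Longrightarrow\quad\sum_{k\in A}\sigma_k(u+\ell)>\sum_{k\in A}\sigma_k(u).
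\end{equation}
To see this, let $\eta>0$ be the gap in the hypothesis, and let $\Delta=\max_{k\in A}(u_k+\varepsilon_k)-\max_{l\notin A}(u_l+\varepsilon_l)$. The first sum is at least $\PP(\Delta>-\eta)$, and the second equals $\PP(\Delta>0)$. These differ because $H$ has a positive density.

\subsection{Proof of Lemma \ref{lem1}}

Let $G(u)=\E[\max_k(u_k+\varepsilon_k)-\max_k\varepsilon_k]$. This function is convex and $1$-Lipschitz for the maximum norm, and its gradient is $\sigma$. Define
\[
Q(x)=\int\frac{G(\lambda(v)x+g(v))-G(g(v))}{\lambda(v)}\,dM(v)-p^\top x .
\]
The integrand is bounded by $\max_k|x_k|$ in absolute value. For $x\in\cU\setminus\{0\}$, dominated convergence gives
\[
\lim_{t\to\infty}Q(tx)/t=M(\R)\max_kx_k-p^\top x>0 .
\]
The convex function $Q$ therefore has a minimizer on $\cU$. Its gradient $\int\sigma(\lambda x+g)\,dM-p$ belongs to $\cU$, so it vanishes at the minimizer.

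If $x\ne\tilde x$ were two solutions, let $A$ be the set of maximizers of $\tilde x_k-x_k$. By (\ref{mono}), the total share of $A$ would be larger under $\tilde x$ at every $v$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem2}(i)}

I first prove the following claim. If $\ell\in\cP_r$ is nonzero and its crossing graph on $I$ is disconnected, there is a nonempty proper set $A$ such that
\begin{equation}\label{sep}
\min_{k\in A}\ell_k(v)>\max_{l\notin A}\ell_l(v)\quad\text{for all but finitely many }v\in I .
\end{equation}

Call $k$ and $l$ twins if $\ell_k\equiv\ell_l$. Choose $v_0\in I$ at which only twins are tied, and let $k_0$ maximize $\ell_k(v_0)$. Let $A$ be the set of categories that can be reached from $k_0$ by moving along edges or between twins.

The set $A$ is proper. Indeed, there are at least two classes of twins, because $\ell$ is nonzero and its coordinates sum to zero. If $A$ contained every category, every class would have an edge to another class. Twins have the same neighbors, so the crossing graph would be connected.

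Fix $l\notin A$. It does not cross $k_0$, so $\ell_l\le\ell_{k_0}$ on $I$. Suppose that $\ell_l\le\ell_k$ on $I$ for some $k\in A$, and that $k'$ is adjacent to $k$. Then $\ell_{k'}>\ell_k\ge\ell_l$ at some point of $I$. Since $l$ does not cross $k'$, it follows that $\ell_l\le\ell_{k'}$ on $I$. The same is trivially true if $k'$ is a twin of $k$. By induction, $\ell_l\le\ell_k$ on $I$ for every $k\in A$. These polynomials are distinct, so equality holds at only finitely many points. This proves (\ref{sep}).

Now take $\ell=\tilde u-u$ and $I=I_j$. If the graph were disconnected, (\ref{mono}) and (\ref{sep}) would make $\sum_{k\in A}p_{jk}$ strictly larger under $\tilde u$. \qed

\subsection{Proof of Lemma \ref{lem2}(ii)}

For $\tau\ge0$, define $u^\tau\in\cP_r$ by
\[
u^\tau_k(v)=\Big(k-\frac{q+1}2\Big)v+\tau\ell_k(v).
\]
I construct $H$ so that $Nu^0$ and $Nu^\tau$ are the required curves, for a small $\tau$ and a large $N$.

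\medskip
\textbf{Step 1: Individuals who compare two categories.}
A \emph{type} is a triple $s=(k,l,t)$, with $k<l$ and $t\in I_j$ for some $j\le m+1$. This type chooses $l$ if
\begin{equation}\label{rule}
(l-k)(v-t)+\tau\{\ell_l(v)-\ell_k(v)\}>0,
\end{equation}
and chooses $k$ otherwise. Consider the joint probabilities of each choice and each event $\{V\in I_i\}$, $i\le m+1$, where $V\sim F$. Let $D_s^\tau\in\cU^{m+1}$ be their change between $0$ and $\tau$, divided by $\tau$.

I claim that $D^\tau_s\to D_s$ as $\tau\downarrow0$, where block $j$ of $D_s$ is
\begin{equation}\label{Ds}
f(t)\,\frac{\ell_l(t)-\ell_k(t)}{l-k}\,(e_l-e_k)
\end{equation}
and the other blocks are zero. Here $e_1,\dots,e_q$ are the coordinate vectors.

For small $\tau$, the left side of (\ref{rule}) is increasing on $[t-1,t+1]$. Its root there is
\[
t-\tau\,\frac{\ell_l(t)-\ell_k(t)}{l-k}+O(\tau^2),
\]
which accounts for (\ref{Ds}). For $|v-t|>1$, we have $|\ell_l(v)-\ell_k(v)|\le C|v-t|^r$ for a constant $C$. The choice can then change only if $|v-t|^{r-1}\ge1/(C\tau)$. For $r=1$, this is impossible when $\tau$ is small. For $r>1$, it has probability $O(\tau^{r/(r-1)})=o(\tau)$, by Markov's inequality. This proves the claim.

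\medskip
\textbf{Step 2: A finite set of types.}
For each $j\le m$ and each edge $\{k,l\}$ of the crossing graph on $I_j$, take two types $(k,l,t)$ with $t\in I_j$ and opposite signs of $\ell_l(t)-\ell_k(t)$. Call this finite set $\mathcal T$. Take one more type, $s_0=(k,l,t)$, with $t\in I_{m+1}$ and $\ell_l(t)\ne\ell_k(t)$.

Let $\Pi$ be the projection on the first $m$ blocks, which are the observed ones. Then $\Pi D_{s_0}=0$, and the last block of $D_{s_0}$ is nonzero.

Let $y\in\cU^m$ be nonzero. Some block $y_j$ is not constant, so by connectedness it differs across some edge of the graph on $I_j$. One of the two types for that edge has $\langle y,\Pi D_s\rangle>0$. By compactness, there is $c>0$ such that
\begin{equation}\label{span}
\max_{s\in\mathcal T}\,\langle y,\Pi D_s\rangle\ge2c\|y\|\qquad\text{for all }y\in\cU^m .
\end{equation}

\medskip
\textbf{Step 3: Shocks with a positive density.}
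Give type $s=(k,l,t)$ the shock $\varepsilon^0+Nb$, where $\varepsilon^0\sim H_0$, $b_k=-kt$, $b_l=-lt$, and $b_i=-N$ for the other categories. Under the curve $Nu^\tau$, this type maximizes $u_i^\tau(v)+b_i+\varepsilon_i^0/N$ over $i$. For each small $\tau\ge0$, its choice converges almost surely to rule (\ref{rule}) as $N\to\infty$.

Let $\tilde D_s^\tau$ be the analogue of $D_s^\tau$ for this shock and the pair of curves $(Nu^0,Nu^\tau)$. There are finitely many types. I can therefore choose $N=N(\tau)$ so large that $\tilde D_s^\tau\to D_s$ for all of them as $\tau\downarrow0$.

\medskip
\textbf{Step 4: The mixture.}
For small $\tau$, (\ref{span}) holds for the vectors $\Pi\tilde D^\tau_s$, with $c$ in place of $2c$. By the separating hyperplane theorem, their convex hull contains the ball of radius $c$ about zero in $\cU^m$. So there are weights $w_s\ge0$ with
\[
\Pi\Big(\tilde D^\tau_{s_0}+\sum_{s\in\mathcal T}w_s\tilde D^\tau_s\Big)=0,\qquad
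\sum_{s\in\mathcal T}w_s\le\|\Pi\tilde D^\tau_{s_0}\|/c\to0 .
\]
The last block of the vector in parentheses tends to that of $D_{s_0}$, so it is nonzero for small $\tau$.

Fix such a $\tau$. Let $H$ mix the shock distributions of the types, with weights proportional to $1$ for $s_0$ and to $w_s$ for $s\in\mathcal T$. Under $H$, the curves $Nu^0$ and $Nu^\tau$ give the same probabilities on $I_1,\dots,I_m$ and different probabilities on $I_{m+1}$. Their latent distributions therefore differ. \qed

\subsection{Proof of Lemma \ref{lem3}}

Write $\omega=\ell/\|\ell\|$, and let $\angle(x,y)$ be the distance on the unit sphere. Choose a spanning tree of the crossing graph. For each of its edges $\{k,l\}$, choose a point of $I$ at which $\ell_k=\ell_l$. Order these points as $t_1\le\dots\le t_{q-1}$, and put $x_i=\omega(t_i)$. Let $R_i$ be the orthogonal map that exchanges the two coordinates of the $i$th edge. Then $R_ix_i=x_i$.

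The product $C=R_1\cdots R_{q-1}$ is a cycle of length $q$. Indeed, multiplying a permutation by a transposition that links two of its cycles merges those cycles. By induction, the cycles of $R_1\cdots R_i$ are the components of the forest formed by the first $i$ edges.

The eigenvalues of $(C+C^\top)/2$ on $\cU$ are therefore $\cos(2\pi j/q)$, for $j=1,\dots,q-1$. Hence
\begin{equation}\label{cox}
\angle(x,Cx)\ge2\pi/q\qquad\text{for every unit vector }x\in\cU .
\end{equation}

Now unfold the path. Set $y_i=R_1\cdots R_ix_i$. Since $R_{i+1}$ fixes $x_{i+1}$, we have $y_{i+1}=R_1\cdots R_ix_{i+1}$. Thus $\angle(y_i,y_{i+1})=\angle(x_i,x_{i+1})$. Moreover, $y_1=x_1$ and $y_{q-1}=Cx_{q-1}$.

Let $L$ be the length of $\omega$ over $[t_1,t_{q-1}]$. Both $x_{q-1}$ and $Cx_{q-1}$ are within distance $L$ of $x_1$. By (\ref{cox}), $2L\ge2\pi/q$. \qed

\subsection{Proof of Theorem \ref{the1}}

By Lemma \ref{lem2}(i), it is enough to prove the following statement.
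\begin{quote}
$(\ast)$ Under (a) or (b), no $\ell\in\cP_r$ has a connected crossing graph on each of $I_1,\dots,I_m$.
\end{quote}
Suppose that such an $\ell$ exists. It is necessarily nonzero.

\medskip
\textbf{Step 1: Condition (a).}
Each of the $m$ graphs has at least $q-1$ edges. A given pair $\{k,l\}$ is an edge in at most $r$ of them, because $\ell_k-\ell_l$ changes sign at most $r$ times. Thus $m(q-1)\le rq(q-1)/2$, which contradicts (a). The remaining steps treat (b).

\medskip
\textbf{Step 2: The speed of a polynomial curve.}
Let $\psi$ be a $\cU$-valued polynomial of degree $d$ with no real zero, and let $\omega=\psi/\|\psi\|$. The positive polynomial $\sum_k\psi_k^2$ has $d$ roots $\zeta_1,\dots,\zeta_d$ in the open upper half-plane, counted with multiplicity. I claim that
\begin{equation}\label{speed}
\|\omega'(v)\|\le\sum_{i=1}^d\frac{\operatorname{Im}\zeta_i}{|v-\zeta_i|^2}\qquad\text{for all }v\in\R .
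\end{equation}

For real $v$, write $\|\psi(v)\|=|E(v)|$, where $E(\zeta)=c\prod_i(\zeta-\bar\zeta_i)$ and $c>0$. Fix $v_0$ with $\omega'(v_0)\ne0$. The vectors $x=\omega(v_0)$ and $y=\omega'(v_0)/\|\omega'(v_0)\|$ are orthonormal. Consider
\[
g(\zeta)=\frac{x^\top\psi(\zeta)-\ii\,y^\top\psi(\zeta)}{E(\zeta)} .
\]
This rational function is bounded and has no pole in the closed upper half-plane. On the real line, $|g|\le1$, with equality at $v_0$. By the maximum principle, $|g|\le1$ in the half-plane. So the upward derivative of $\log|g|$ at $v_0$ is nonpositive. By the Cauchy--Riemann equations, the derivative of $\arg g$ along the real line is nonnegative at $v_0$. That derivative equals
\[
-\|\omega'(v_0)\|+\sum_{i=1}^d\frac{\operatorname{Im}\zeta_i}{|v_0-\zeta_i|^2},
\]
which proves (\ref{speed}).

\medskip
\textbf{Step 3: Cross-ratios and angles.}
Let $P(v)=P_0+P_1v$ be a complex polynomial with $\operatorname{Im}(\bar P_0P_1)>0$. A continuous argument $\varphi(v)$ of $P(v)$ increases by a total of $\pi$ over $\R$. Also,
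\[
(v'-v)\operatorname{Im}(\bar P_0P_1)=|P(v)|\,|P(v')|\sin\{\varphi(v')-\varphi(v)\}.
\]
For $I=(a,b)$ and $J=(a',b')$, it follows that
\begin{equation}\label{cr}
\chi(I,J)=\frac{\sin\{\varphi(b)-\varphi(a)\}\,\sin\{\varphi(b')-\varphi(a')\}}{\sin\{\varphi(a')-\varphi(a)\}\,\sin\{\varphi(b')-\varphi(b)\}} .
\end{equation}
The case $a=-\infty$ is obtained as a limit.

Suppose that $\varphi$ increases by more than $\alpha>0$ on each of $I$ and $J$. Both increments then lie in $(\alpha,\pi-\alpha)$, and the denominator of (\ref{cr}) lies in $(0,1]$. Hence $\chi(I,J)>\sin^2\alpha$.

\medskip
\textbf{Step 4: Condition (b).}
Factor $\ell=\phi\,\psi$, where $\phi$ is a scalar polynomial and $\psi$ has no real zero. Let $d$ be the degree of $\psi$, so that $\phi$ has degree at most $r-d$. At least $d+1$ of the $r+1$ intervals in (b) contain no zero of $\phi$. On these intervals, $\psi$ has the same crossing graph as $\ell$. A constant has no crossings, so $d\ge1$.

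Let $\varphi_i(v)=\arg(\zeta_i-v)$. Its derivative is the $i$th term of (\ref{speed}), and it is strictly positive. By Lemma \ref{lem3} and (\ref{speed}), $\sum_i\varphi_i$ increases by strictly more than $\pi/q$ on each of the $d+1$ open intervals. On each of them, some $\varphi_i$ therefore increases by more than $\pi/(dq)\ge\pi/(rq)$.

There are only $d$ indices, so the same index serves for two of the intervals. By Step 3, their cross-ratio exceeds $\sin^2(\pi/(rq))$. This contradicts (b). \qed

\subsection{Proof of Theorem \ref{the2}}

Let $P$ be a complex polynomial of degree at most $r$ with no real zero, and suppose that its continuous argument $\varphi(v)$ is strictly increasing. Define
\[
\ell_k(v)=\operatorname{Re}\Big[P(v)\exp\Big\{-\ii\Big(\frac{2\pi k}q+\frac\pi{2q}\Big)\Big\}\Big],\qquad
\alpha_j=\Big(j+\frac12\Big)\frac\pi q\quad(j\in\mathbb Z).
\]
Then $\ell\in\cP_r$, and
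\[
\ell_k(v)-\ell_l(v)=2|P(v)|\,\sin\frac{\pi(k-l)}q\,\sin\{\varphi(v)-\alpha_{k+l}\}.
\]
When $\varphi$ passes through $\alpha_j$, every pair $k\ne l$ with $k+l\equiv j\pmod q$ crosses. Suppose that $\varphi(I)$ contains $\alpha_j$ and $\alpha_{j+1}$. Modulo $q$, each $k$ is then equal or adjacent to $j-k$, which is equal or adjacent to $k+1$. So the crossing graph on $I$ is connected.

By Lemma \ref{lem2}(ii), it remains to find $P$ such that each of $\varphi(I_1),\dots,\varphi(I_m)$ contains two consecutive angles $\alpha_j$.

\medskip
\textbf{Part (a).}
Take $t\in(\nu_0,\nu_{m+1})$ and $P(v)=(t-v+\ii\eta)^r$. For small $\eta>0$, the image of $(\nu_0,\nu_{m+1})$ under $\varphi$ contains $\alpha_0,\dots,\alpha_{rq-1}$, since these angles lie in $(0,r\pi)$. Because $2m\le rq$, I can place each $\nu_j$ just after the point where $\varphi=\alpha_{2j-1}$.

\medskip
\textbf{Part (b).}
Adding thresholds above $\nu_m$ only adds requirements on $P$, so assume that $m=2r$. Take
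\[
P(v)=\prod_{i=1}^r(\nu_{2i-1}-v+\ii\eta).
\]
As $\eta\downarrow0$, $\varphi$ tends to $(i-1)\pi$ on $I_{2i-1}$, to $(i-\frac12)\pi$ at $\nu_{2i-1}$, and to $i\pi$ on $I_{2i}$. So $\varphi(I_j)$ eventually contains any given compact subset of $((j-1)\pi/2,\,j\pi/2)$. One endpoint of this interval is a multiple of $\pi$. Since $q\ge4$, the interval contains the two consecutive angles at distances $\pi/(2q)$ and $3\pi/(2q)$ from that endpoint.

\medskip
\textbf{Part (c).}
The arguments of the polynomials in Step 3 above give all orientation-preserving projective maps from $\R\cup\{\infty\}$ to the directions modulo $\pi$. Such a map can be prescribed at three points in cyclic order. Since $4\le h\le q-2$, for small $\eta>0$ there is such a $P$ with
\[
\varphi(\nu_0)=\alpha_0-\eta,\qquad\varphi(\nu_1)=\alpha_1+\eta,\qquad\varphi(\nu_2)=\alpha_h-\eta .
\]
Then $\varphi(I_1)$ contains $\alpha_0$ and $\alpha_1$, and $\varphi(I_2)$ contains $\alpha_2$ and $\alpha_3$.

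Apply (\ref{cr}) to $I_1$ and $I_3$. Its right side is increasing in $\varphi(\nu_3)$ on $(\varphi(\nu_2),\varphi(\nu_0)+\pi)$. If $\varphi(\nu_3)$ is replaced by $\alpha_{h+1}$, the right side tends to $\sin^2(\pi/q)/\sin^2(h\pi/q)$ as $\eta\downarrow0$. By hypothesis, $\chi(I_1,I_3)$ is larger than this limit. Hence $\varphi(\nu_3)>\alpha_{h+1}$ for small $\eta$, and $\varphi(I_3)$ contains $\alpha_h$ and $\alpha_{h+1}$.

For even $q\ge8$, we have $h=q/2$ and $\sin(h\pi/q)=1$. Together with Theorem \ref{the1}(b), this gives the final statement. \qed

\subsection{Proof of Theorem \ref{the3}}

\textbf{Step 1: The functions $\lambda_1$ and $\lambda_2$.}
Write $I=(a,b)$ and $J=(a',b')$. Let $w=\lambda_2/\lambda_1$ be the ratio of affine functions that sends $a,b,a'$ to $-\kappa,\kappa,1/\kappa$, with the sign chosen so that $\lambda_1(b)>0$. It preserves cyclic order and cross-ratios. Since $\chi(I,J)=4\kappa^2/(1+\kappa^2)^2$, it sends $b'$ to $-1/\kappa$.

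Thus $w$ maps $I$ onto $(-\kappa,\kappa)$, and $1/w$ maps $J$ onto $(-\kappa,\kappa)$. The only zero of $\lambda_1$ is in $J$, and the only zero of $\lambda_2$ is in $I$. Both functions are positive at $b$. This gives (\ref{basis}).

\medskip
\textbf{Step 2: One step of the algorithm.}
Let $x$ and $\tilde x$ be the solutions of Step 1 of the algorithm for $y$ and $\tilde y$. Put $\Delta x=\tilde x-x$ and $\Delta y=\tilde y-y$. I show that
\begin{equation}\label{lip}
\|\Delta x\|\le\kappa\cot\frac\pi{2q}\,\|\Delta y\| .
\end{equation}
This is clear if $\|\Delta x\|\le\kappa\|\Delta y\|$, so assume the opposite. The segment with endpoints $\Delta x\pm\kappa\Delta y$ then avoids the origin.

By Lemma \ref{lem2}(i), $\lambda_1(\Delta x+w\Delta y)$ has a connected crossing graph on $I$. Its direction moves monotonically along the great circle arc determined by the segment. By Lemma \ref{lem3}, the angle $\beta$ between the two endpoints is at least $\pi/q$. On the other hand,
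\[
\cos\beta=\frac{\|\Delta x\|^2-\kappa^2\|\Delta y\|^2}{\|\Delta x+\kappa\Delta y\|\,\|\Delta x-\kappa\Delta y\|}
\ge\frac{\|\Delta x\|^2-\kappa^2\|\Delta y\|^2}{\|\Delta x\|^2+\kappa^2\|\Delta y\|^2}.
\]
This says that $\tan(\beta/2)\le\kappa\|\Delta y\|/\|\Delta x\|$, and (\ref{lip}) follows.

\medskip
\textbf{Step 3: One round.}
The same argument on $J$ gives (\ref{lip}) with $x$ and $y$ exchanged. One round therefore has Lipschitz constant at most $\kappa^2\cot^2(\pi/(2q))$. This is less than one exactly when $\chi(I,J)<\sin^2(\pi/q)$. Fixed points correspond one to one to the curves that match $(p_I,p_J)$. Banach's fixed point theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{the4}}

\textbf{Step 1: Consistency.}
The matrix $\E[WW^\top]$ is nonsingular, because $\E[XX^\top]$ is nonsingular and each instrument value has positive probability given $X$. Let $s_i$ be the first-step score. Standard results for probit and logit give
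\[
\sqrt n(\hat\delta-\delta_0)=\cI_1^{-1}\frac1{\sqrt n}\sum_{i=1}^ns_i+o_p(1).
\]

By (ii) and (iii), each $P_k$ is twice continuously differentiable and bounded away from zero on compact parameter sets. Its derivatives are bounded there as well. So the uniform law of large numbers applies to $L_i$ and to its first two derivatives.

By Jensen's inequality, any maximizer of $\E L_i(\theta,\delta_0)$ gives the true probabilities $P_k$ almost surely. By Theorem \ref{the1}, applied given $X$, it satisfies $BX=B_0X$ and $\Gamma X=\Gamma_0X$ almost surely. Hence it equals $\theta_0$, and $\hat\theta$ is consistent.

\medskip
\textbf{Step 2: Nonsingular information.}
Let $(\dot B,\dot\Gamma)$ be a null direction of $\cI_2$, and put $\ell(v)=\dot BX+v\,\dot\Gamma X$. The derivative of every $P_k$ in this direction vanishes almost surely. Differencing across instrument values gives, almost surely,
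\begin{equation}\label{lin}
\int_{I_j(X)}\nabla\sigma(u(X,v))\,\ell(v)\,dF(v)=0,\qquad j=1,2,3 .
\end{equation}

Suppose that $\ell$ is nonzero. By $(\ast)$, one of its three crossing graphs is disconnected, so (\ref{sep}) holds on that interval for some $A$. The matrix $\nabla\sigma=\nabla^2G$ is symmetric, and its rows sum to zero. Therefore
\[
\sum_{k\in A}(\nabla\sigma\,\ell)_k=\sum_{k\in A,\ l\notin A}\Big(-\frac{\partial\sigma_k}{\partial u_l}\Big)(\ell_k-\ell_l)>0
\]
almost everywhere on that interval. This contradicts (\ref{lin}). So $\dot BX=\dot\Gamma X=0$ almost surely, and $\dot B=\dot\Gamma=0$.

\medskip
\textbf{Step 3: The limit.}
Since $\sum_kP_k=1$, we have $\E[\nabla_\theta L_i\mid S_i,W_i]=0$. Differentiating the same identity once more gives $\E\nabla^2_{\theta\theta}L_i=-\cI_2$ and $\E\nabla^2_{\theta\delta}L_i=-K$. Expanding the first-order condition, as in Section 6 of \citet{nm}, yields
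\[
\sqrt n(\hat\theta-\theta_0)=\cI_2^{-1}\frac1{\sqrt n}\sum_{i=1}^n\big(\nabla_\theta L_i-K\cI_1^{-1}s_i\big)+o_p(1).
\]
The score $s_i$ is a function of $(S_i,W_i)$, so it is uncorrelated with $\nabla_\theta L_i$. The central limit theorem gives the stated distribution. \qed

\end{document}
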